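# Beyond Dispatching Formulas: A Short Proof of a Corrected Privacy Theorem for the Threshold Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Threshold mechanism of Ye et al. delays the values of a time series within a window of length $k$, using a threshold $c_0$. Its main theorem asserts $\hat\epsilon$-local differential privacy in the temporal setting (TLDP). This statement is false as printed, so we prove a corrected one. First, all limiting dispatching probabilities are within a factor $e^{\hat\epsilon/2}$ of each other. This is the criterion on which the original theorem rests, and we obtain it with the original constant for all parameters. Second, on the event that both swapped values are released in the overlap of their windows, the privacy loss of the whole output is at most $\ln c_0$, which is at most $\hat\epsilon$ when $k\ge4$. Both proofs use exchange arguments and need no formula for the dispatching probabilities. In the second result, the overlap condition, the constant and the condition $k\ge4$ cannot be improved in general.**

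***Index Terms*—Local differential privacy; time series data; temporal perturbation; exchange argument**

## I. Introduction

Temporal perturbation protects a time series by changing when its values are released. Ye, Hu, Li, Meng, Zheng and Yan [1] introduced TLDP to measure this protection, and designed the Threshold mechanism to provide it without losing or repeating values. Their main result [1, Theorem 4.3] states that the mechanism satisfies $\hat\epsilon$-TLDP with

$$\hat\epsilon=2\max\Big\{\ln\frac{p_0}{p_1},\ \ln\frac{p_{k-1}}{p_1}\Big\},\tag{1}$$

where $p_j$ is the long-run probability of a delay of $j$ timestamps.

The analysis in [1] derives a nonlinear recursion over window lengths and expresses each $p_j$ as an alternating sum of products. It then takes as its privacy criterion that all ratios $p_a/p_b$ are at most $e^{\hat\epsilon/2}$. We show that this ratio bound needs neither the recursion nor the sums.

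The ratio bound, however, does not imply TLDP. **The printed theorem is false, so we do not prove it at its stated strength.** A value released on arrival could not have been released then had it arrived one step later. We give a short proof of the part that holds, and show why its restrictions are needed. Our contributions are as follows.

- We prove the ratio bound, with the constant (1), for all $2\le c_0\le k-1$.
- We bound the privacy loss of the whole output by $\ln c_0$ on the event that both swapped values are released in the overlap of their windows. For $k\ge4$ this is within the budget (1).
- We refute the unrestricted statement. When values repeat, it can fail even for an output that is possible under both inputs.

Section II defines the problem. Section III gives the basic counterexample and proves the corrected theorem. Section IV, on which that proof does not depend, evaluates (1) and establishes tightness. Section V discusses earlier work, and Section VI concludes. No result of [1] is assumed.

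## II. Preliminaries and Problem Definition

### A. Preliminary: TLDP

Two infinite series $S,S'$ are *neighbors at* $i<j$ if $j-i\le k$ and exchanging $S_i$ with $S_j$ turns $S$ into $S'$.

*Definition 2.1:* (**TLDP** [1]) An algorithm $\mathcal A$ satisfies $\epsilon$-TLDP if, for all neighbors $S,S'$ and all outputs $R$,

$$\Pr(\mathcal A(S)=R)\le e^{\epsilon}\Pr(\mathcal A(S')=R).\tag{2}$$

A single infinite output often has probability zero, so we state our guarantees for arbitrary measurable sets of outputs.

### B. Perturbation Protocol

Fix $2\le c_0\le k-1$ and put $m=k-c_0$. We call the timestamps of the output *slots*. The window at step $t\ge1$ is $W_t=\{t,\dots,t+k-1\}$, and $n_t$ is its number of empty slots before that step. All slots start empty. The Threshold mechanism $\mathcal A$ [1, Algorithm 1] dispatches $S_t$ to a slot $\pi(t)$ as follows.

1. If $n_t=c_0$ and slot $t$ is empty, then $\pi(t)=t$. We call this step *forced*.
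2. Otherwise, $\pi(t)$ is uniform among the $n_t$ empty slots of $W_t$.

Slot $t$ is then released. If it is still empty, it is a *blank*, written $\bot$. The *schedule* $\pi$ does not depend on the data.

Suppose that $b$ slots before $t$ are blank. Then exactly $b$ of the first $t-1$ values are waiting in $W_t$, so

$$n_t=k-b.\tag{3}$$

Once $n_t=c_0$, rule 1 prevents further blanks, and $n_t$ stays at $c_0$. This is the *stable state*.

### C. Dispatching Probabilities

The dispatching probabilities are

$$p_j=\lim_{i\to\infty}\Pr(\pi(i)=i+j),\qquad 0\le j\le k-1.$$

To see that they exist, note that the occupancy pattern of $W_t$ (1 for occupied, 0 for empty) is a finite Markov chain, and that the last slot is always empty. From any pattern we can reach $z=1^m0^{c_0}$: choose the last slot until enough empty slots have expired to give $n_t=c_0$, and then choose the earliest empty slot until all gaps close. The latter choice also takes $z$ to itself.

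The chain therefore converges to a unique stationary distribution, which is positive exactly on the patterns reachable from $z$. Hence the limits exist and $\Pr(n_i=c_0)\to1$. Choosing the last slot $m-1$ times from $z$ gives a pattern beginning with $10$, so $p_1>0$ and (1) is finite.

## III. Privacy Analysis

### A. Motivation

We first show why the statement must be corrected.

*Proposition 3.1:* For all $2\le c_0\le k-1$, the Threshold mechanism violates $\epsilon$-TLDP for every finite $\epsilon$.

*Proof.* Let $S$ and $S'$ be zero except for a single 1, at $i$ and at $i+1$ respectively. The event $R_i=1$ is impossible under $S'$. Under $S$ it has positive probability, since $\pi(t)=t$ for all $t\le i$ with probability $k^{-i}$. An output is determined by the position of the 1 and by at most $m$ blanks, so there are only countably many outputs. One of them thus has positive probability under $S$ and probability zero under $S'$. ∎

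Discarding a warmup period does not help. The revealing event has limiting probability $p_0$, which is positive by Lemma 3.3 below. We are therefore led to the *overlap event*

$$G_{ij}=\{\pi(i)\in W_j\ \text{ and }\ \pi(j)\in W_i\},$$

on which each of the two values could have used the other's slot.

### B. Likelihood of a Schedule

Call an injection $\sigma$ on $\{1,\dots,n\}$ *admissible* if $\sigma(t)\in W_t$ for all $t$, and its image omits at most $m$ of the slots $1,\dots,n$. The omitted slots are the blanks, so by (3) the numbers $n_1,\dots,n_n$ depend only on the image of $\sigma$. Let $f(\sigma)$ count the steps with $\sigma(t)=t$ and $n_t=c_0$.

*Lemma 3.2:* The first $n$ steps of $\pi$ are always admissible, and each admissible $\sigma$ has probability

$$\Pr(\sigma)=\frac{c_0^{\,f(\sigma)}}{n_1n_2\cdots n_n}.\tag{4}$$

*Proof.* An injection with $\sigma(t)\in W_t$ always selects an empty slot. It can break the protocol only by disobeying rule 1, that is, by creating an $(m+1)$-st blank. A forced step has probability $1=c_0/n_t$, and any other step has probability $1/n_t$. ∎

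### C. Ordering the Dispatching Probabilities

*Lemma 3.3:* We have $p_1\le p_2\le\dots\le p_{k-1}$ and $p_0\ge(c_0-1)p_1$. If $c_0=2$ and $k\ge4$, then also $p_2\ge2p_1$.

*Proof.* Let $1\le j\le k-2$ and $a=i+j$. Take an admissible $\sigma$ on $\{1,\dots,i\}$ with $\sigma(i)=a$, and exchange the contents of slots $a$ and $a+1$. Step $i$ now uses $a+1\in W_i$. If an earlier step $t$ used $a+1$, it now uses $a$, which lies in $W_t$ because $t<a<a+1\in W_t$.

This exchange is injective. Since $a>i$, it affects no blank and no forced step up to time $i$, so it preserves admissibility and (4). Hence $\Pr(\pi(i)=a)\le\Pr(\pi(i)=a+1)$, and $p_j\le p_{j+1}$.

Next, let $B_i$ be the event that before step $i$ we have $n_i=c_0$, slot $i$ occupied and slot $i+1$ empty. In the stable state, $\pi(i)=i+1$ requires $B_i$, and is then one of $c_0$ equally likely choices. So $\Pr(B_i)\to c_0p_1$. Each of the other $c_0-1$ choices forces $\pi(i+1)=i+1$, which gives $p_0\ge(c_0-1)p_1$.

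Finally, let $c_0=2$ and $k\ge4$. If $n_{i-1}=2$ and $B_i$ occurs, then the two empty slots at step $i-1$ were $i+1$ and $i+k-2$, and that step chose the latter. The former was equally likely, so $\Pr(B_i,\ n_{i-1}=2)\le\Pr(\pi(i-1)=i+1)$. In the limit, $2p_1\le p_2$. ∎

### D. Privacy Guarantee

*Theorem 3.4:* (**Corrected Guarantee of the Threshold Mechanism**) Let $2\le c_0\le k-1$, and define $\hat\epsilon$ by (1).

**(a)** The largest ratio of two dispatching probabilities is exactly $e^{\hat\epsilon/2}$.

**(b)** For all neighbors $S,S'$ at $i<j$, and every measurable set $E$ of outputs,

$$\Pr(\mathcal A(S)\in E,\ G_{ij})\le c_0\Pr(\mathcal A(S')\in E,\ G_{ij}).\tag{5}$$

**(c)** If $k\ge4$, then $c_0\le e^{\hat\epsilon}$.

*Proof.* (a) By Lemma 3.3, the smallest dispatching probability is $p_1$, and the largest is $p_0$ or $p_{k-1}$.

(b) By the monotone class theorem, it suffices to treat sets $E$ determined by the first $n\ge j$ slots. Let $\sigma$ be an admissible schedule of length $n$ in $G_{ij}$, and obtain $\sigma'$ by exchanging $\sigma(i)$ and $\sigma(j)$. This is an involution on such schedules, and $\sigma'$ applied to $S'$ gives the same output as $\sigma$ applied to $S$.

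The two schedules have the same image, so they have the same denominator in (4). Step $i$ is forced in neither, because $\sigma(i),\sigma(j)\ge j>i$. Only step $j$ can therefore contribute to $f(\sigma)-f(\sigma')$, and $\Pr(\sigma)\le c_0\Pr(\sigma')$. Summing over those $\sigma$ that send $S$ into $E$ gives (5).

(c) We use Lemma 3.3 again. If $c_0\ge3$, then $e^{\hat\epsilon}\ge(c_0-1)^2\ge c_0$. If $c_0=2$, then $e^{\hat\epsilon}\ge(p_2/p_1)^2\ge4$. ∎

The theorem yields the original inequality (2) in the following case. Call an output *possible* under $S$ if some run of the protocol produces it from $S$.

*Corollary 3.5:* Let $S,S'$ be neighbors at $i<j$, and suppose that $S_i$ and $S_j$ each occur only once in $S$. Then $\Pr(\mathcal A(S)\in E)\le c_0\Pr(\mathcal A(S')\in E)$ for every measurable set $E$ of outputs possible under both series. In particular, for $k\ge4$ these outputs satisfy (2) with $\epsilon=\hat\epsilon$.

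*Proof.* In such an output, both swapped values lie in $W_i\cap W_j$. Thus $\mathcal A(S)\in E$ implies $G_{ij}$, and Theorem 3.4(b) and (c) apply. ∎

## IV. Explicit Budget and Tightness

### A. Evaluating the Budget

We now evaluate (1) and confirm that our $p_j$ are the numbers displayed in [1]. Let $T(n,c)$ be the number of partitions of an $n$-element set into $c$ blocks. The next proof uses Warrington's enriched juggling chain [2], in the form given by Ayyer et al. [3].

*Proposition 4.1:* Put $u_l=T(k-l,c_0)/T(k,c_0)$. Then $p_0=1-c_0u_1$,

$$p_j=\sum_{l=1}^{m}(-1)^{l-1}\binom{k-1-j}{l-1}u_l\qquad(1\le j\le k-1),\tag{6}$$

and

$$e^{\hat\epsilon/2}=\frac{\max\{T(k-1,c_0-1),\ T(k-1,c_0)\}}{T(k-2,c_0-1)}.\tag{7}$$

*Proof.* Consider a partition of $W_t$ into $c_0$ blocks, and regard the block maxima as the empty slots. To take a step, delete $t$. If $\{t\}$ was a block, set $\pi(t)=t$ and create the block $\{t+k\}$. Otherwise, add $t+k$ to a uniformly chosen block, and let $\pi(t)$ be that block's former maximum. This reproduces the protocol in the stable state.

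A partition of $W_t\cap W_{t+1}$ into $c_0$ blocks has $c_0$ extensions to each of the two windows. A partition into $c_0-1$ blocks has one extension to each. The step therefore preserves the uniform distribution. By the uniqueness in Section II-C, the $p_j$ can be read from a uniform partition of $\{1,\dots,k\}$ into $c_0$ blocks: the delay is the element preceding $k$ in its block, or 0 if there is none.

Delays $0$, $1$ and $k-1$ occur in $T(k-1,c_0-1)$, $T(k-2,c_0-1)$ and $T(k-1,c_0)$ partitions respectively, which gives (7). A nonzero delay occurs in $c_0T(k-1,c_0)$ partitions, which gives $p_0$.

Delay $j\ge1$ means that $j$ and $k$ share a block containing none of the $k-1-j$ elements between them. There are $T(k-l,c_0)$ partitions in which $j$, $k$ and $l-1$ specified intermediate elements share a block. Inclusion–exclusion gives (6). ∎

In the notation of [1], $g(k,m)=1-p_0$. Telescoping gives $u_l=c_0^{-l}\prod_{h=0}^{l-1}g(k-h,m-h)$, so (6) is the formula of [1, Theorem 4.2] for $j>1$. Subtracting these probabilities from $g(k,m)$ gives the formula stated there for $j=1$:

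$$p_1=g(k,m)+\sum_{l=1}^m(-1)^l\binom{k-2}{l}u_l.$$

Exactly $m$ values wait between steps in the stable state, so $\sum_j jp_j=m$. Using $\sum_{j\ge1}(j-1)\binom{k-1-j}{l-1}=\binom{k-1}{l+1}$, we obtain

$$m=g(k,m)-\sum_{l=1}^m(-1)^l\binom{k-1}{l+1}u_l.$$

Factoring out $g(k,m)$ gives the recursion of [1, Lemma 4.1]. Our constant (1) is thus exactly the original one.

### B. Tightness

*1) The overlap event cannot be enlarged.* For arbitrary neighbors, (5) gives

$$\Pr(\mathcal A(S)\in E)\le c_0\Pr(\mathcal A(S')\in E)+\delta_{ij},\qquad\delta_{ij}=1-\Pr(G_{ij}).$$

Suppose that the swapped values each occur once. Let $E$ say that the value $S_i$ appears outside $W_j$, or the value $S_j$ appears outside $W_i$. Under $S$ this happens exactly when $G_{ij}$ fails, and under $S'$ it never happens. So $\delta_{ij}$ cannot be reduced, whatever finite factor replaces $c_0$.

This additive term is substantial. It is at least $\Pr(\pi(i)=i)$, which tends to $p_0$. It equals 1 when $j-i\ge k-1$, because the windows then share fewer than two slots.

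*2) The factor $c_0$ is attained.* Let $j=i+1$, with swapped values that each occur once. Let $E$ say that $m$ blanks precede slot $i$, the value $S_{i+1}$ appears in slot $i+1$, and the value $S_i$ appears in $\{i+2,\dots,i+k-1\}$. By the proof of Lemma 3.3, its probability under $S$ tends to $(c_0-1)p_1>0$.

The exchange in Theorem 3.4(b) is a bijection from the schedules producing $E$ under $S$ to those producing it under $S'$. It removes exactly one forced step, so equality holds in (5).

*3) The condition $k\ge4$ is needed.* For $k=3$ we have $c_0=2$, and (7) gives $\hat\epsilon=0$. By the previous item, (5) fails if $c_0$ is replaced by $e^{\hat\epsilon}$.

*4) Corollary 3.5 can fail when values repeat.* Let $r=100$, $k=2r+4$, $c_0=k-2$ and $N\ge k$. With exponents denoting repetition, take

$$\begin{aligned}
S&=0^N\,1\,(10)^r\,2\,0^\infty,\\
S'&=0^N\,2\,(10)^r\,1\,0^\infty,\\
R&=\bot\bot\,0^{N-1}\,(01)^r\,0\,2\,1\,0^\infty .
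\end{aligned}$$

The output equals $R$ as soon as its first $N+k$ slots agree with $R$, because both blanks have then occurred and only zeros remain. We count the schedules of this length.

The zeros have the same available assignments under $S$ and $S'$. At least one exists: release them in order, with delays of 1 or 2. All nonzero values arrive and leave within $W_{N+1}$, so their only timing constraint is that they cannot leave before arriving. None has delay zero, since both inputs vanish wherever $R$ is 1 or 2. Hence (4) depends only on the assignment of the zeros.

Now fill the slots holding a 1 from left to right. Each of the first $r$ has two candidates under $S$ and one under $S'$. The last has one candidate under either series. Therefore

$$\Pr(\mathcal A(S)=R)=2^{100}\Pr(\mathcal A(S')=R)>0.$$

A partition into $k-2$ blocks arises from singletons by two merges, so $T(k,k-2)\le k^4$. It follows that

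$$e^{\hat\epsilon}\le p_1^{-2}\le T(k,k-2)^2\le k^8<2^{64}.$$

Thus restricting Definition 2.1 to outputs possible under both inputs does not rescue the printed theorem.

## V. Related Work

**Temporal Perturbation.** TLDP, the Threshold mechanism, the budget (1) and the ratio bound of Theorem 3.4(a) are due to Ye et al. [1]. Their proofs are deferred to a technical report that we were unable to consult, so our comparison is with the route laid out in the published paper. We know of no other proof of the ratio bound. Later work [4] studies switch-based mechanisms under $(\epsilon,\delta)$-TLDP. It uses $\delta$ to cover outputs reachable from only one neighbor, and computes likelihood ratios from products of marginal probabilities. Theorem 3.4(b) instead compares whole schedules, and so needs no independence between dispatches.

**Privacy of Delay Mechanisms.** Goldberg, Fanti and Shah [5] proved, for batched arrivals, that a mechanism which only delays events and eventually releases them all cannot satisfy two-sided pure differential privacy. Proposition 3.1 is the same kind of obstruction. We have not seen it stated for the Threshold mechanism.

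**Random Juggling.** In the stable state, the occupancy chain is Warrington's random juggling chain [2], with $m$ balls and maximum height $k-1$. The partition construction in Section IV-A comes from [2], [3], and the earliest-slot argument in Section II-C also appears in [3]. Exchanging two landing times is the familiar site swap of juggling theory [6]. The ratio bound could also be derived from Warrington's stationary distribution, but the proof in Section III does not need to identify that distribution.

## VI. Conclusion

The Threshold mechanism does not satisfy pure TLDP. Two short exchange arguments show what it does satisfy. Exchanging adjacent slots orders the nonzero delays and, with a one-step comparison for delay zero, gives the original ratio bound. Exchanging the destinations of two values gives the sharp privacy loss $\ln c_0$ on the overlap event, which is within the original budget for $k\ge4$. Outside that event, the output reveals the order of the two values whenever each occurs only once.
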